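# Sharp and Instance-Optimal Bounds for Best Arm Identification with Biased Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence best arm identification when contexts come from a source distribution but arms are ranked under a target distribution. Only $L$ moments of the target are known, and the importance function lies in a $\beta$-Hölder family with $d$ parameters. Cheshire and Clémençon bounded the expected sampling time by a complexity $H_\nu$ times a product of logarithms. We obtain the rate $H_\nu(\log(1/\delta)+d/\beta+\log\log H_\nu)$ and show that none of its terms can be removed. We then replace $H_\nu$ by a complexity $H^\star_\nu$ that accounts for the best combination of the moments and can be arbitrarily smaller. Under mild conditions, every correct policy needs order $H^\star_\nu\log(1/\delta)$ samples on each individual problem. Our algorithm matches this up to a constant factor and an explicit additive term free of $\delta$. Each part of that term is unavoidable in the worst case.

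## Introduction

In a contextual bandit with post-action context, a learner chooses an arm $a$ from a finite set $\mathcal A$. It then sees a random context $X$ and a noisy version of a reward $R(a,X)$. Selection bias arises when the observed contexts follow a source distribution $P_S$, while the goal is to solve

$$\max_{a\in\mathcal A}\ \mathbb E_{X\sim P_T}[R(a,X)] \tag{1}$$

for a target distribution $P_T$ that is never sampled.

Cheshire and Clémençon (2026) introduced this problem, with known moments of $P_T$ as auxiliary information. Their main theorem bounds the expected sampling time of their algorithm TACTIC, at confidence level $\delta$, by a quantity of order at least

$$H_\nu\cdot\frac d\beta\,\log H_\nu\cdot\log\frac1\delta. \tag{2}$$

Their lower bound shows that order $H_\nu$ samples are needed on some problem. It leaves open the dependence on $\delta$, $d$ and $\beta$, and the difficulty of any given problem. The complexity $H_\nu$ also gives equal weight to all moments. Adapting to the most informative combination of moments is listed as an open question in their work.

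We address these questions with one algorithm. It turns the product in (2) into a sum of three necessary terms. It also adapts to the moments, as certified by a lower bound that holds problem by problem. On a two-armed example, the guarantee improves from at least $\varepsilon^{-2}\log(1/\delta)$ to $O(\log(1/\delta)+\log^2(1/\varepsilon))$.

### Related Works

The batch version of the model is due to Bertail et al. (2021). Best arm identification with an unknown post-action context distribution, without selection bias, is studied by Abouei et al. (2026). For general dominated models, Degenne and Serré (2026) attain the optimal constant as $\delta\to0$ with a non-explicit algorithm, extending the theory of Garivier and Kaufmann (2016). We give up the exact constant, but obtain explicit bounds at every confidence level, with sharp dependence on $d$, $\beta$ and $L$.

Several of our ingredients are borrowed. Testing moment restrictions by empirical likelihood is classical (Owen 2001), as is its large-deviation optimality (Kitamura 2001). Its dual form is used in bandits by Honda and Takemura (2010) and by Agrawal, Koolen, and Juneja (2021). Finding a candidate and then verifying it is the scheme of Karnin (2016). The balance between parameter and arm estimation that defines our complexities comes from Cheshire and Clémençon (2026).

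The next two sections present the model, the complexities and the algorithm. We then state the main results and work through an example. All proofs are in the Appendix.

## Background and Preliminaries

**Bandit model.** There are at least two arms, the context space $\mathcal X$ is measurable, and $R$ takes values in $[0,1]$. A pull of arm $a$ reveals a fresh context $X\sim P_S$ and $Y=R(a,X)+\omega$. The noise variables are i.i.d., independent of the contexts, and satisfy $\mathbb Ee^{s\omega}\le e^{s^2/2}$ for all real $s$.

**Auxiliary information.** We keep the bounded-weight setting of Cheshire and Clémençon (2026).

**Assumption 1.** *A function $g:[0,1]^d\times\mathcal X\to[0,G]$ is known, and $dP_T/dP_S=g(\alpha^*,\cdot)$ for an unknown $\alpha^*$. For some $\beta\in(0,1]$ and all $\alpha,\alpha',x$, we have $|g(\alpha,x)-g(\alpha',x)|\le\|\alpha-\alpha'\|_\infty^\beta$.*

**Assumption 2.** *Functions $m_1,\dots,m_L:\mathcal X\to(-1,1)$ and their moments $M_l=\mathbb E_{P_T}[m_l(X)]$ are known.*

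Necessarily $G\ge1$. Throughout, $c$ and $C$ denote positive constants that depend only on $G$ and may change from line to line.

**Class of problems.** Set

$$u_\alpha(x)=\big(g(\alpha,x)-1,\ g(\alpha,x)m_1(x)-M_1,\ \dots,\ g(\alpha,x)m_L(x)-M_L\big).$$

Then $\|u_\alpha(x)\|_\infty\le2G$ and $\|u_\alpha(x)-u_{\alpha'}(x)\|_\infty\le\|\alpha-\alpha'\|_\infty^\beta$. A *model* consists of $\mathcal A,\mathcal X,g,m,M$ and the noise law. Its class of problems $\mathcal B$ contains all triples $\nu=(R,P_S,\alpha^*)$ such that $\mathbb E_{P_S}u_{\alpha^*}=0$ and (1) has a unique solution $a^*$.

**Policies.** A policy stops after $\tau$ pulls and returns an arm $\hat a$. It is PAC($\delta$) if $\mathbb P_\nu(\tau<\infty,\ \hat a\ne a^*)\le\delta$ for every $\nu\in\mathcal B$. We allow $\tau=\infty$ because the moments need not determine $a^*$.

## Problem Complexity and Algorithm

### Two measures of complexity

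Let $\mu_{a,\alpha}=\mathbb E_{P_S}[g(\alpha,X)R(a,X)]$ and $\Delta_{a,\alpha}=\mu_{a^*,\alpha}-\mu_{a,\alpha}$. The cost of checking that $a^*$ is best throughout a parameter set $\Gamma$ is measured by

$$S(\Gamma)=\sum_{a\ne a^*}\ \sup_{\alpha\in\Gamma}\ (\Delta_{a,\alpha})_+^{-2},$$

with $0^{-2}=\infty$. Put $\nabla_\alpha=\frac1L\sum_l|\mathbb E_{P_S}[g(\alpha,X)m_l(X)]-M_l|$. The complexity of Cheshire and Clémençon (2026) is

$$H_\nu=\inf\{h>0:\ S(\{\alpha:\nabla_\alpha^2\le1/h\})\le h\}.$$

We measure instead how far $P_S$ must move to become compatible with $\alpha$. For a tolerance $\eta\ge0$, define

$$\kappa_\eta(\alpha)=\inf\{\mathrm{KL}(P_S\|Q):\ \|\mathbb E_Qu_\alpha\|_\infty\le\eta\},$$

where $Q$ ranges over probability measures on $\mathcal X$ and $\inf\emptyset=\infty$. Our complexity is

$$H^\star_\nu(\eta)=\inf\{h>0:\ S(\{\alpha:\kappa_\eta(\alpha)\le1/h\})\le h\},\qquad H^\star_\nu=H^\star_\nu(0).$$

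Both complexities are at least $1$. In each definition, every $h$ above the infimum satisfies the defining inequality. Unlike $H_\nu$, the quantity $H^\star_\nu$ is unchanged by invertible linear transformations of the moments.

**Proposition 1.** *Let $\nu\in\mathcal B$.*

*(i) If $0\le\eta\le1/(3\sqrt{H_\nu})$, then $H^\star_\nu(\eta)\le8G^2H_\nu$.*

*(ii) If every set $u_\alpha(\mathcal X)$ is closed, then $H^\star_\nu(\eta)\to H^\star_\nu$ as $\eta\downarrow0$.*

*(iii) If the convex hull of every $u_\alpha(\mathcal X)$ contains $[-s,s]^{L+1}$, then $H^\star_\nu(\eta)\le2H^\star_\nu$ for $\eta=s/(4H^\star_\nu)$.*

The hypothesis of (ii) holds if $\mathcal X$ is finite, or if $\mathcal X$ is compact and $g,m$ are continuous.

### The CAVE algorithm

Given contexts $x_1,\dots,x_n$, let $\widehat\nabla_\alpha$ be the empirical version of $\nabla_\alpha$. Define the dual empirical likelihood statistic

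$$Z_\alpha=\sup\Big\{\sum_{i=1}^n\log\big(1+\lambda\cdot u_\alpha(x_i)\big):\ \lambda\in\mathbb R^{L+1},\ \inf_{x\in\mathcal X}\lambda\cdot u_\alpha(x)>-1\Big\}.$$

The vector $\lambda$ selects the combination of moments that best refutes $\alpha$.

**Algorithm 1: CAVE (CAlibrate and VErify)**

For rounds $t=1,2,\dots$, set $n=2^t$ and $\ell=\log(10t^3/\delta)$, and run three phases on fresh samples.

1. *Calibration.* Collect $n$ contexts by pulling any arm. Set
$$\Gamma=\{\alpha:\ \widehat\nabla_\alpha\le G\sqrt{2\ell/n}\ \text{ and }\ Z_\alpha\le8(\ell+L+1)\}.$$
2. *Candidate.* Choose $\hat\alpha\in\Gamma$. Run lil'UCB (Jamieson et al. 2014), tuned to error probability $e^{-\ell}$, on the rewards $g(\hat\alpha,X)Y/(2G)$. Call its output $\hat a$.
3. *Verification.* Set $A=\mathcal A\setminus\{\hat a\}$. At step $r=1,2,\dots$, pull each arm of $A\cup\{\hat a\}$ another $2^r$ times. Let $\hat\mu_{a,\alpha}$ be the average of $g(\alpha,X)Y$ over these pulls of $a$. Remove from $A$ every arm $a$ with
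$$\min_{\alpha\in\Gamma}\,(\hat\mu_{\hat a,\alpha}-\hat\mu_{a,\alpha})>G\sqrt{5\ell/2^r}.$$
If $A$ is empty, stop and return $\hat a$.

The round is abandoned if $\Gamma$ is empty, or if Phase 2 or Phase 3 would exceed $n$ pulls.

The map $\alpha\mapsto Z_\alpha$ is lower semicontinuous, so $\Gamma$ is compact. CAVE takes neither $\beta$ nor $\eta$ as input.

## Main Theoretical Results

We begin with correctness, whose proof uses concentration only at $\alpha^*$.

**Theorem 1.** *CAVE is PAC($\delta$).*

Our main result bounds the sampling time in terms of both complexities.

**Theorem 2.** *Let $\delta\le1/2$ and $\nu\in\mathcal B$. The sampling time of CAVE satisfies*

$$\mathbb E_\nu[\tau]\le C\,H_\nu\Big(\log\frac1\delta+\frac d\beta+\log\log(3H_\nu)\Big), \tag{3}$$

*and $\tau$ itself obeys this bound with probability at least $1-\delta$. Moreover, for every $\eta\in(0,1/2]$,*

$$\mathbb E_\nu[\tau]\le C\,H^\star_\nu(\eta)\Big(\log\frac1\delta+L+\frac d\beta\log^2\frac1\eta+\log\log(3H^\star_\nu(\eta))\Big). \tag{4}$$

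**Comparison to TACTIC.** Theorem 2 of Cheshire and Clémençon (2026) gives the bound

$$c\sum_a\Delta_a^{-2}\log\Big(\frac{c_a\log c_a}\delta\Big)\log\big(|\mathcal A|\vee H_\nu^{d/2\beta}\big).$$

Here $c_a\gtrsim\Delta_a^{-2}$, and $\Delta_a$ is the smallest gap of arm $a$ over $\{\nabla_\alpha^2\le1/H_\nu\}$. Letting $h\uparrow H_\nu$ in the definition of $H_\nu$ and using compactness gives $\sum_a\Delta_a^{-2}\ge H_\nu$. This yields (2), so (3) is never worse, up to constants.

The arXiv version of their article states the bound $c'H_\nu\log(c''H_\nu/\delta)$ for a variant of TACTIC, under a sub-Gaussian condition on the weights. For bounded weights, (3) replaces its $\log H_\nu$ by $\log\log H_\nu$. Theorem 4(a) below shows that its constants must depend on $d/\beta$.

**Lower bounds.** The first lower bound applies to individual problems.

**Theorem 3.** *Suppose the noise is standard Gaussian. Let $\nu\in\mathcal B$ satisfy $R(a^*,\cdot)\le1-\gamma$ for some $\gamma>0$. For $\delta\le1/10$, every PAC($\delta$) policy has*

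$$\mathbb E_\nu[\tau]\ge\frac{\gamma^2}{12G^2}\,H^\star_\nu\log\frac1{2.4\delta}.$$

Let $\mathrm{OPT}_\delta(\nu)$ be the infimum of $\mathbb E_\nu[\tau]$ over all PAC($\delta$) policies, including those designed for $\nu$. Combining Proposition 1(ii), bound (4) and Theorem 3 gives instance optimality.

**Corollary 1.** *In the setting of Theorem 3, suppose that $H^\star_\nu<\infty$ and that every $u_\alpha(\mathcal X)$ is closed. Then some $\eta_\nu\in(0,1/2]$ satisfies $H^\star_\nu(\eta_\nu)\le2H^\star_\nu$. For any such $\eta_\nu$ and all $\delta\le1/10$, CAVE satisfies*

$$\mathbb E_\nu[\tau]\le\frac C{\gamma^2}\,\mathrm{OPT}_\delta(\nu)+C\,H^\star_\nu\Big(L+\frac d\beta\log^2\frac1{\eta_\nu}+\log\log(3H^\star_\nu)\Big).$$

The next theorem shows that the dimension terms are necessary, including the square on the logarithm.

**Theorem 4.** *Fix $d\ge1$, $\beta\in(0,1]$, $h\ge2^{32}$, $\delta\le1/10$ and any noise law. For each item below there is a model with two arms, finite $\mathcal X$ and $G=2$, in which every PAC($\delta$) policy has a problem $\nu$ with the stated properties.*

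*(a) With $L=1$: $\ H_\nu\le h$ and $\mathbb E_\nu[\tau]\ge c\,h\,(\log(1/\delta)+d/\beta)$.*

*(b) With $L=1$ and any given $\eta\in(0,h^{-8}]$: $\ H^\star_\nu(\eta)\le h$ and $\mathbb E_\nu[\tau]\ge c\,h\,(d/\beta)\log^2(1/\eta)$.*

*(c) With any given $L\ge129$ and $\eta=(hL)^{-2}$: $\ H^\star_\nu(\eta)\le h$ and $\mathbb E_\nu[\tau]\ge c\,hL$.*

The iterated logarithm is needed even without bias. Take a single context, $g\equiv1$ and two Gaussian arms with gap $\Delta$. Both complexities equal $\Delta^{-2}$. Every PAC($\delta$) policy with $\delta<1/2$ satisfies $\limsup_{\Delta\to0}\mathbb E[\tau]/(\Delta^{-2}\log\log\Delta^{-2})>0$ (Farrell 1964; Jamieson et al. 2014, Corollary 1). Hence no term can be deleted from (3) or (4).

## An Illustrative Example

Let $x=(\xi,\zeta)$ be uniform on $\{\pm1\}^2$. Take $d=\beta=1$, $g(\alpha,x)=1+\alpha\xi/2$ and $\alpha^*=0$. Set $R(1,x)=2/3$ and $R(2,x)=\mathbf 1\{\xi=1\}$, so that $\Delta_{2,\alpha}=1/6-\alpha/4$. The two moment functions are nearly collinear:

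$$m_1=\zeta/2,\qquad m_2=\zeta/2+\varepsilon\xi,\qquad M_1=M_2=0,\qquad0<\varepsilon<1/2.$$

Here $\nabla_\alpha=\varepsilon\alpha/4$ and the gap vanishes at $\alpha=2/3$. Thus $H_\nu\ge36/\varepsilon^2$.

Now take $\eta=\varepsilon/16$. If $\|\mathbb E_Qu_\alpha\|_\infty\le\eta$, subtracting the two moment constraints gives $|\mathbb E_Q\xi+\alpha/2|\le1/8$. For $\alpha\ge1/2$, Pinsker's inequality then gives $\kappa_\eta(\alpha)\ge1/128$. The gap is at least $1/24$ for $\alpha<1/2$, so $H^\star_\nu(\eta)\le576$.

By (4), CAVE uses $O(\log(1/\delta)+\log^2(1/\varepsilon))$ samples in expectation. The bound for TACTIC is of order at least $\varepsilon^{-2}\log(1/\delta)$.

## Conclusion and Perspectives

We have found the sharp rate in terms of $H_\nu$ and identified $H^\star_\nu$ as the complexity of individual problems. Our bounds match up to constants that depend on $G$, and the problem-by-problem match requires the conditions of Corollary 1. The optimal dependence on $G$, and the complexity of problems whose rewards approach $1$, remain open. Like TACTIC, CAVE searches a continuous parameter set, and we make no claim of computational efficiency.

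## Appendix

Write $P=P_S$, $q=d/\beta\ge1$ and $\varrho(\alpha,\alpha')=\|\alpha-\alpha'\|_\infty^\beta$, which is a metric. For $\varepsilon\le1$, the parameter space can be partitioned into $\lceil\varepsilon^{-1/\beta}\rceil^d\le(2/\varepsilon)^q$ cells of $\varrho$-diameter at most $\varepsilon$.

We use two published bandit results.

* **lil'UCB** (Jamieson et al. 2014, Theorem 2). Consider 1-sub-Gaussian arms with means in $[0,1]$, a unique best arm and gaps $\Delta_a$. With probability at least $1-e^{-\ell}$, the algorithm returns the best arm within $C\sum_{a\ne a^*}\Delta_a^{-2}(\ell+\log\log(3\Delta_a^{-2}))$ pulls.

* **Change of measure** (Kaufmann, Cappé, and Garivier 2016, Lemma 1). Let $\nu,\nu'\in\mathcal B$ have different best arms, and let $\nu_a,\nu'_a$ be the laws of an observation from arm $a$. Let $N_a$ be the expected number of pulls of $a$ under $\nu$. For $\delta<1/2$, a PAC($\delta$) policy with $\mathbb E_\nu\tau<\infty$ satisfies
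$$\sum_aN_a\,\mathrm{KL}(\nu_a\|\nu'_a)\ge\log\frac1{2.4\delta}. \tag{5}$$

### A. Proof of Proposition 1

(i) Assume $H_\nu<\infty$ and take $h\in(H_\nu,2H_\nu]$, so that $\eta\le1/(2\sqrt h)$. Pinsker's inequality gives $\nabla_\alpha\le\eta+G\sqrt{2\kappa_\eta(\alpha)}$. Hence $\kappa_\eta(\alpha)\le1/(8G^2h)$ implies $\nabla_\alpha^2\le1/h$, and $H^\star_\nu(\eta)\le8G^2h$. Let $h\downarrow H_\nu$.

(ii) Since $H^\star_\nu(\eta)\ge H^\star_\nu$, we may assume $H^\star_\nu<\infty$. Fix $h>H^\star_\nu$ and put $\Gamma_\eta=\{\kappa_\eta\le1/h\}$. Suppose $\eta_k\downarrow0$, $\alpha_k\in\Gamma_{\eta_k}$ and $\alpha_k\to\alpha$. We claim that $\alpha\in\Gamma_0$.

There are measures $Q_k$ with $\mathbb E_{Q_k}u_\alpha\to0$ and $\limsup\mathrm{KL}(P\|Q_k)\le1/h$. Their images under $u_\alpha$ live on the compact set $u_\alpha(\mathcal X)$, so a subsequence converges weakly to a centered law $\bar Q$. Let $\bar P$ be the image of $P$. Data processing and lower semicontinuity give $\mathrm{KL}(\bar P\|\bar Q)\le1/h$.

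Write the Lebesgue decomposition $\bar Q=\phi\bar P+\bar Q_s$. By Carathéodory's theorem, some finitely supported measure $Q_s$ on $\mathcal X$ has the same mass as $\bar Q_s$ and satisfies $\int u_\alpha\,dQ_s=\int v\,\bar Q_s(dv)$. Then $Q=(\phi\circ u_\alpha)P+Q_s$ is a probability measure with $\mathbb E_Qu_\alpha=0$ and $\mathrm{KL}(P\|Q)\le-\mathbb E_{\bar P}\log\phi\le1/h$. This proves the claim.

Continuity of the gaps now gives $S(\Gamma_\eta)\to S(\Gamma_0)\le h$. Therefore $\limsup_{\eta\downarrow0}H^\star_\nu(\eta)\le h$.

(iii) Assume $0<\eta$, the other case being trivial. Suppose $v=\mathbb E_Qu_\alpha$ has $\|v\|_\infty\le\eta$. Choose $Q_0$ with $\mathbb E_{Q_0}u_\alpha=-sv/\eta$. The mixture $(sQ+\eta Q_0)/(s+\eta)$ shows that $\kappa_0\le\kappa_\eta+\eta/s$. For $h\in(2H^\star_\nu,4H^\star_\nu]$ we get $\{\kappa_\eta\le1/h\}\subseteq\{\kappa_0\le2/h\}$, and the latter set has $S\le h/2$. ∎

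### B. Proof of Theorem 1

We first justify the threshold on $Z_\alpha$. The proof uses the shrinking argument familiar from universal portfolios (Blum and Kalai 1999).

**Lemma 1.** *Let $U_1,\dots,U_n$ be i.i.d., bounded and centered in $\mathbb R^p$. Put $\Lambda=\{\lambda:\lambda\cdot U_1\ge-1\text{ a.s.}\}$, $W(\lambda)=\prod_i(1+\lambda\cdot U_i)$ and $Z=\sup_\Lambda\log W$. Then $\mathbb Ee^{Z/8}\le2^p$.*

*Proof.* The case $U_1=0$ is trivial. Restricting to a subspace, we may assume that the support of $U_1$ spans $\mathbb R^p$. The set $\Lambda$ is closed, convex and contains a neighborhood of $0$. It is bounded, because the norm $\mathbb E|\lambda\cdot U_1|=2\mathbb E(\lambda\cdot U_1)_-$ is at most $2$ on it.

The function $\varphi(v)=(1+v)^{1/2}+(1+v/2)^{-1/4}$ is concave on $[-1,\infty)$. Indeed, with $s=1+v/2$, the condition $\varphi''\le0$ reads $\frac5{16}(1+v)^{3/2}\le s^{9/4}$. This follows from $1+v\le\min(s^2,2s)\le\sqrt2\,s^{3/2}$.

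Thus $\mathbb E\varphi(\lambda\cdot U_1)\le2$, so the expectations of the two summands have product at most $1$. Put $w(\lambda)=\mathbb EW(\lambda)^{1/2}$. Independence gives

$$w(\lambda)\,\mathbb E\big[W(\lambda/2)^{-1/4}\big]\le1. \tag{6}$$

Define the Lebesgue integrals over $\Lambda$

$$V=\int w(\lambda)\,d\lambda,\qquad I=\int W(\lambda)^{1/2}d\lambda,\qquad I'=\int w(\lambda)^2\,W(\lambda/2)^{-1/4}d\lambda.$$

Then $\mathbb EI=V>0$, and $\mathbb EI'\le V$ by (6). Let $\hat\lambda$ maximize $W$. The map $\lambda\mapsto\hat\lambda/2+\lambda/4$ sends $\Lambda$ into itself. Log-concavity of $W$, followed by Cauchy–Schwarz, gives

$$I\ge4^{-p}e^{Z/4}\int W(\lambda/2)^{1/4}d\lambda\ge4^{-p}e^{Z/4}\,V^2/I'.$$

Hence $\mathbb Ee^{Z/8}\le2^p\,\mathbb E\sqrt{II'}/V\le2^p$. ∎

Fix a round $t$. Lemma 1 gives $\mathbb P(Z_{\alpha^*}>8(\ell+L+1))\le e^{-\ell}$. Hoeffding's lemma and Jensen's inequality over $l$ give $\mathbb E\exp(s\widehat\nabla_{\alpha^*})\le2\exp(s^2G^2/(2n))$ for $s>0$. With Chernoff's bound, we obtain

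$$\mathbb P(\alpha^*\notin\Gamma)\le3e^{-\ell}. \tag{7}$$

Suppose $\alpha^*\in\Gamma$ and the round returns $\hat a\ne a^*$. Then $\hat\mu_{\hat a,\alpha^*}-\hat\mu_{a^*,\alpha^*}>G\sqrt{5\ell/2^r}$ at some step $r\le t$. Each $g(\alpha^*,X)Y$ is sub-Gaussian with variance proxy $G^2/4+G^2$, and the difference has negative mean. Conditionally on the past, each step therefore errs with probability at most $e^{-\ell}$.

The total error probability is at most $\sum_t(3+t)\delta/(10t^3)<\delta$. ∎

### C. Proof of Theorem 2

Lemmas 2 and 3 show that a round is likely to stop once $S(\Gamma)$ is small. Lemmas 4 and 5 show that calibration removes the parameters with large $\kappa_\eta$.

**Lemma 2.** *Let $W$ be either $m_l(X)$ or $R(a,X)+\omega$. Given $n$ independent copies of $(X,W)$, put*

$$\Xi=\sup_\alpha\Big|\frac1n\sum_ig(\alpha,X_i)W_i-\mathbb E[g(\alpha,X)W]\Big|.$$

*Any average $\bar\Xi$ of such variables with the same $n$ satisfies $\mathbb P\big(\bar\Xi>C\sqrt{(q+\ell)/n}\big)\le e^{-\ell}$.*

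*Proof.* After multiplication by $\sqrt n$, the process has sub-Gaussian increments with respect to $C\varrho$. Its value at a fixed point has sub-Gaussian norm at most $C$. Its entropy integral is at most $\int_0^1\sqrt{q\log(2/\varepsilon)}\,d\varepsilon\le C\sqrt q$.

Dudley's tail inequality (Vershynin 2018, Theorem 8.1.6) therefore gives $\mathbb P(\sqrt n\,\Xi>C(\sqrt q+s))\le4e^{-s^2}$ for $s\ge0$. Integrating and enlarging $C$ yields $\mathbb E\exp(n\Xi^2/C^2)\le e^q$. By convexity the same holds for $\bar\Xi$. Markov's inequality completes the proof. ∎

**Lemma 3.** *Condition on Phase 1, and suppose that $\alpha^*\in\Gamma$ and $S(\Gamma)\le h$. If $n\ge Ch(\ell+q+\log\log(3h))$, then CAVE stops in this round with probability at least $1-2e^{-\ell}$.*

*Proof.* Put $\Delta_a=\inf_{\alpha\in\Gamma}\Delta_{a,\alpha}\in[h^{-1/2},1]$. In Phase 2 the best arm is $a^*$, and the gaps are at least $\Delta_a/(2G)$. So lil'UCB returns $a^*$ within budget, except with probability $e^{-\ell}$.

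Now consider Phase 3 with $\hat a=a^*$ and no budget. Let $r_a$ be the least $r\ge1$ with $2^r\ge C(\ell+q)/\Delta_a^2$, for a large $C$. At any step $r\ge r_a$ the removal threshold is at most $\Delta_a/2$. By Lemma 2, arm $a$ survives such a step with conditional probability at most $e^{-\ell}$.

Arm $a$ is pulled at most $2\cdot2^{r_a}$ times through step $r_a$. Its expected number of later pulls is at most

$$\sum_{j\ge1}2^{r_a+j}e^{-j\ell}\le4\cdot2^{r_a}e^{-\ell}.$$

By Markov's inequality, the later pulls of all suboptimal arms total at most $4\sum_a2^{r_a}$, except with probability $e^{-\ell}$. Arm $a^*$ is pulled no more often than all the others together. The phase then uses at most $12\sum_a2^{r_a}\le Ch(\ell+q)$ pulls, which is within budget. ∎

**Lemma 4.** *Fix $\alpha$ and $\eta>0$, and put $J=\min\{\kappa_\eta(\alpha),\log2\}$. There are $\lambda$ and $s$ with $\eta\|\lambda\|_1/2\le s\le1$ such that $f=\lambda\cdot u_\alpha-s$ satisfies*

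$$-1\le f\le4G/\eta\ \text{ on }\mathcal X,\qquad\mathbb E_P\log(1+f)\ge J.$$

*Proof.* Let $Q$ range over finite positive measures with $P\ll Q$ and $\mathbb E_P\log(dP/dQ)<\infty$. Let $(\lambda,s)$ range over the compact convex set in the statement. Define

$$F(Q;\lambda,s)=\mathbb E_P\log\frac{dP}{dQ}-1+\int(1+\lambda\cdot u_\alpha-s)\,dQ.$$

Write $Q=zQ_1$ with $Q_1$ a probability measure. Then

$$\max_{\lambda,s}F=\mathrm{KL}(P\|Q_1)+(z-1-\log z)+z\Big(\frac2\eta\|\mathbb E_{Q_1}u_\alpha\|_\infty-1\Big)_+.$$

If $\|\mathbb E_{Q_1}u_\alpha\|_\infty\le\eta$, this is at least $\kappa_\eta(\alpha)$. Otherwise it is at least $2z-1-\log z\ge\log2$.

The function $F$ is convex in $Q$, and affine and continuous in the compact variable $(\lambda,s)$. The minimax theorem (Fan 1953) therefore gives one pair $(\lambda,s)$ with $F\ge J$ for all $Q$.

Taking $Q=P+v\delta_x$ gives $J\le\mathbb E_Pf+v(1+f(x))$ for all $v>0$. Hence $f(x)\ge-1$. Taking $dQ=dP/(1+f+\varepsilon)$ gives $J\le\mathbb E_P\log(1+f+\varepsilon)$, and we let $\varepsilon\downarrow0$ by monotone convergence. Finally, $f\le2G\|\lambda\|_1\le4G/\eta$. ∎

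**Lemma 5.** *Let $h\ge1$ and $\eta\in(0,1/2]$. If $n\ge Ch(\ell+L+q\log^2(1/\eta))$, then $\Gamma\subseteq\{\kappa_\eta\le1/h\}$ with probability at least $19/20$.*

*Proof.* Partition the parameter space into $N\le(4/\eta)^q$ cells of $\varrho$-diameter at most $\eta/2$. Consider a cell containing some $\alpha$ with $\kappa_\eta(\alpha)>1/h$. Take $\lambda$ and $f$ from Lemma 4, noting that $J\ge1/(2h)$.

Every $\alpha'$ in the cell satisfies $\lambda\cdot u_{\alpha'}\ge\lambda\cdot u_\alpha-\eta\|\lambda\|_1/2\ge f\ge-1$. So $\lambda/2$ is feasible in the definition of $Z_{\alpha'}$, and

$$Z_{\alpha'}\ge\sum_iV(x_i),\qquad V=\log(1+f/2). \tag{8}$$

Put $y=\frac12\log(1+f)$, which is finite $P$-almost surely. Then $V=y+\log\cosh y$ and $-\log2\le V\le b_0:=\log(1+2G/\eta)$. Since $\tanh v\ge v/(1+v)$ for $v\ge0$, we have $\log\cosh y\ge y^2/(2+2|y|)$. There are two cases.

* If $y\ge0$, then $y\le V\le\min(2y,b_0)$, so $V^2\le8(1+b_0)\log\cosh y$.
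* If $y<0$, then $V^2\le\min(y^2,1)\le4\log\cosh y$.

With $b=8(1+b_0)$, both cases give $V-V^2/b\ge y$. As $|V|\le b$,

$$\mathbb E_Pe^{-V/b}\le\mathbb E_P\big[1-V/b+V^2/b^2\big]\le1-\frac{\mathbb E_Py}b\le1-\frac1{4hb}.$$

By (8) and Markov's inequality, the cell meets $\Gamma$ with probability at most

$$\exp\Big(\frac{8(\ell+L+1)-n/(4h)}b\Big).$$

This is at most $1/(20N)$, because $b\log(20N)\le Cq\log^2(1/\eta)$. A union bound over the cells finishes the proof. ∎

**Completion of the proof.** For (3), set $h=2H_\nu$ and $D=q$. For (4), set $h=2H^\star_\nu(\eta)$ and $D=L+q\log^2(1/\eta)$. We may assume $h<\infty$. Consider a round with

$$n\ge Ch\big(\ell+D+\log\log(3h)\big). \tag{9}$$

In the first case, Lemma 2 shows that, except with probability $e^{-\ell}$, every $\alpha\in\Gamma$ satisfies

$$\nabla_\alpha\le G\sqrt{2\ell/n}+C\sqrt{(q+\ell)/n}\le h^{-1/2}.$$

Then $S(\Gamma)\le h$. By (7) and Lemma 3, the round fails to stop with probability at most $6e^{-\ell}\le\min(\delta,1/3)$.

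In the second case, Lemma 5 gives $S(\Gamma)\le h$ except with probability $1/20$. The round fails to stop with probability at most $5e^{-\ell}+1/20\le1/3$.

It remains to solve (9). Put $B=\log(1/\delta)+D+\log\log(3h)\ge1$, and write $2^t=xhB$ with $x\ge1$. Then $t\le2xB\log(3h)$, so the right side of (9) is at most $ChB(1+\log x)$. Thus (9) holds for all $t\ge t_0$, for some $t_0$ with $2^{t_0}\le ChB$.

Round $t$ uses at most $3\cdot2^t$ fresh samples. Therefore

$$\mathbb E_\nu\tau\le6\cdot2^{t_0}+\sum_{j\ge1}3\cdot2^{t_0+j}3^{-j}=12\cdot2^{t_0}.$$

In the first case we also have $\tau\le6\cdot2^{t_0}$ with probability at least $1-\delta$. ∎

### D. Proof of Theorem 3

Assume $T=\mathbb E_\nu\tau<\infty$, and put $B=\log(1/(2.4\delta))$. Fix $h>0$, an arm $a\ne a^*$ and a parameter $\alpha$ with $\kappa_0(\alpha)\le1/h$. Choose $Q$ with $\mathbb E_Qu_\alpha=0$ and $\mathrm{KL}(P\|Q)\le2/h$. By Pinsker's inequality,

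$$D:=\big(\mathbb E_Q[g(\alpha,X)(R(a^*,X)-R(a,X))]\big)_+\le(\Delta_{a,\alpha})_++2G/\sqrt h.$$

Take $Q$ as the source distribution and $\alpha$ as the true parameter. The target mean of $a^*$ is then at most $1-\gamma$. Replace $R(a,\cdot)$ by $(1-\theta)R(a,\cdot)+\theta$, where $D/(D+\gamma)<\theta<1$. This makes $a$ strictly better than $a^*$. Any tie for the best arm can be broken by shrinking the rewards of tied arms by arbitrarily small amounts. We obtain a problem in $\mathcal B$ whose best arm is not $a^*$.

Apply (5). Let the tie-breaking changes vanish and let $\theta\downarrow D/(D+\gamma)\le D/\gamma$. Since $N_a\le T$,

$$B\le\frac{2T}h+\frac{N_aD^2}{2\gamma^2}\le\frac{6G^2T}{\gamma^2h}+\frac{N_a(\Delta_{a,\alpha})_+^2}{\gamma^2}.$$

Taking $\alpha=\alpha^*$ shows that $T>0$. Now choose $h=12G^2T/(\gamma^2B)$. We get $(\Delta_{a,\alpha})_+^{-2}\le2N_a/(\gamma^2B)$ whenever $\kappa_0(\alpha)\le1/h$. Summing over arms gives $S(\{\kappa_0\le1/h\})\le2T/(\gamma^2B)\le h$. Hence $H^\star_\nu\le h$, which is the claim. ∎

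### E. Proof of Theorem 4

We use the standard method of two mixtures.

**Lemma 6.** *Consider two finite families of two-armed problems with a common reward function. Suppose arm 1 is best in the first family and arm 2 in the second. Suppose the two uniform mixtures of the laws of $\lfloor n\rfloor$ contexts are within total variation distance $1/2$. If $\delta\le1/10$, every PAC($\delta$) policy has $\mathbb E_\nu\tau\ge0.3n$ for some $\nu$ in the first family.*

*Proof.* Given the contexts, the first $\lfloor n\rfloor$ pulls have the same law in all these problems. Under the first mixture, it follows that $\mathbb P(\tau\le n,\hat a=1)\le\delta+1/2$. Also $\mathbb P(\tau\le n,\hat a=2)\le\delta$. Thus $\mathbb P(\tau>n)\ge0.3$. ∎

**Construction for (a) and (b).** Let $\varepsilon\le2^{-12}$. A grid in $[3/4,1]\times[0,1]^{d-1}$ provides points $\alpha^1,\dots,\alpha^N$ at mutual $\varrho$-distance at least $16\varepsilon$, with

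$$N\ge\tfrac14(16\varepsilon)^{-q}\ge\varepsilon^{-q/2}.$$

Put $\psi_j(\alpha)=(1-\varrho(\alpha,\alpha^j)/(8\varepsilon))_+$. At each $\alpha$, at most one $\psi_j$ is nonzero.

Contexts are $x=(\xi,z_1,\dots,z_N)$ with $\xi\in\{\pm1\}$. The coordinates $z_j$ lie in $\{\pm1\}$ for (a), and in $\{0,1\}$ for (b). Writing $\alpha_1$ for the first coordinate of $\alpha$, define

$$v(\alpha,1)=\Big(\frac18-\frac{\alpha_1}6\Big)_+,\qquad v(\alpha,-1)=-\Big(\frac18-\frac{\alpha_1}2\Big)_+,$$

$$w(\alpha,z)=\varepsilon\alpha_1\Big(1-\max_j\psi_j(\alpha)(1-z_j)\Big),\qquad g(\alpha,x)=1+v(\alpha,\xi)+w(\alpha,z).$$

Then $0\le g\le2$, and the $\varrho$-Lipschitz constant of $g$ is at most $1/2+\varepsilon+1/4\le1$. Set $m_1\equiv M_1=1/2$, $R(1,x)=\mathbf 1\{\xi=1\}$ and $R(2,x)=0.51$.

Under $P$, let all coordinates be independent, with $\xi$ uniform and $\mathbb Ez_j=p\in(0,1/2]$. Let $Q_j$ differ from $P$ only in that $\mathbb Ez_j=0$. Both $\nu=(R,P,0)$ and $\nu_j=(R,Q_j,\alpha^j)$ satisfy the moment constraints. In $\nu_j$ the target means are $0.5$ and $0.51$, so arm 2 is best.

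Under $P$, every $\alpha$ with $\alpha_1<1/4$ satisfies

$$\mu_{1,\alpha}-\mu_{2,\alpha}\ge\tfrac12\big(0.49/12-0.02(1+\varepsilon)\big)\ge0.01.$$

So arm 1 is best in $\nu$, and $S(\{\alpha_1<1/4\})\le10^4\le h$. If $\alpha_1\ge1/4$, then $v\ge0$, and there is an index $j=j(\alpha)$ with

$$g(\alpha,x)-1\ge\varepsilon\alpha_1z_j\quad\text{for all }x. \tag{10}$$

Let $\chi=\chi^2(Q_j\|P)$ and $n=(\log N)/\chi$. For $\lfloor n\rfloor$ contexts, the $N$ likelihood ratios are independent under $P$. Each has mean $1$ and variance at most $(1+\chi)^n\le N$. Their average has variance at most $1$, so the total variation condition of Lemma 6 holds. Hence

$$\mathbb E_\nu\tau\ge0.15\,q\log(1/\varepsilon)/\chi. \tag{11}$$

**Proof of (a).** Take $\varepsilon=2^{-12}$ and $p=2^{15}/\sqrt h$. For $\alpha_1\ge1/4$, (10) gives $\nabla_\alpha\ge\varepsilon p/8=h^{-1/2}$. Thus $H_\nu\le h$.

Here $\chi=p^2/(1-p^2)\le2p^2$, so (11) gives $\mathbb E_\nu\tau\ge chq$. Also $\mathrm{KL}(P\|Q_j)\le p^2$, so (5) gives $\mathbb E_\nu\tau\ge ch\log(1/\delta)$. Average the two bounds.

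**Proof of (b).** Take $\varepsilon=\sqrt\eta$ and $p=8/(h\log(1/\eta))$. Both $h$ and $\frac18\log(1/\eta)$ are at most $\eta^{-1/8}$, so $p\ge\eta^{1/4}$.

Suppose $\alpha_1\ge1/4$ and $\|\mathbb E_Qu_\alpha\|_\infty\le\eta$. By (10), $Q(z_j=1)\le4\sqrt\eta$. Data processing gives

$$\mathrm{KL}(P\|Q)\ge p\log\frac p{4e\sqrt\eta}\ge\frac p8\log\frac1\eta=\frac1h.$$

Thus $H^\star_\nu(\eta)\le h$. Here $\chi=p/(1-p)\le2p$, so (11) gives $\mathbb E_\nu\tau\ge chq\log^2(1/\eta)$.

**Proof of (c).** Put $k=L-1$, $p=\sqrt{2048/h}$, $n=k/(32p^2)$ and $\varepsilon=1/(10n)$. Let $\mathcal Z=\{\pm e_1,\dots,\pm e_k\}\subset\mathbb R^k$. For $\sigma\in\{\pm1\}^k$, let $P_\sigma$ be the law of an independent pair $(\xi,z)$, where $\xi$ is a uniform sign and $z\in\mathcal Z$ has probabilities $(1+p\,\sigma\cdot z)/(2k)$. The mean of $z$ is $p\sigma/k$.

*A code that imitates all sign vectors.* We use soft covering, an idea going back to Wyner (1975). Draw $N=\lceil e^{k/16}\rceil$ independent uniform sign vectors $\sigma^1,\dots,\sigma^N$. The density of $P_\sigma^{\otimes\lfloor n\rfloor}$ with respect to the uniform law has second moment at most $(1+p^2)^n\le e^{k/32}$. By Cauchy–Schwarz, the expected total variation distance between the mixture over the code and the mixture over all $\sigma$ is at most

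$$\tfrac12\sqrt{e^{k/32}/N}\le\tfrac12e^{-k/64}.$$

Fix a code satisfying this bound. Call $\sigma$ *far* if $\sigma\cdot\sigma^j\le k/2$ for all $j$. By Hoeffding's inequality, the fraction of vectors that are not far is at most $Ne^{-k/8}\le2e^{-k/16}$. Since $k\ge128$, the mixtures over the code and over the far vectors are within total variation distance $0.1$.

*The model.* Let $\mathcal X$ consist of $\{\pm1\}\times\mathcal Z$ and $N$ extra points $o_j$, at which we set $\xi=0$. Take

$$g(\alpha,x)=1+\alpha_1\xi/2,\qquad R(1,x)=2/3,\qquad R(2,x)=\mathbf 1\{\xi=1\},$$

$$m(\xi,z)=\varepsilon\xi\,(z,1),\qquad m(o_j)=-\tfrac12(p\sigma^j/k,\,1),\qquad M=0.$$

The first family consists of the problems $(R,P_\sigma,0)$ with $\sigma$ far. In these, arm 1 is best and $\Delta_{2,\alpha}=1/6-\alpha_1/4$. Hence $S(\{\alpha_1<1/2\})\le576$.

The second family has sources $Q_j=(P_{\sigma^j}+\varepsilon\delta_{o_j})/(1+\varepsilon)$ and a true parameter with $\alpha_1=1$. Direct substitution gives $\mathbb E_{Q_j}u_\alpha=0$. Arm 2 is best, since its target mean is $3/(4+4\varepsilon)>2/3$.

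The extra points change the law of $\lfloor n\rfloor$ contexts by at most $n\varepsilon=0.1$ in total variation. Lemma 6 therefore gives a far $\sigma$ whose problem $\nu$ has $\mathbb E_\nu\tau\ge0.3n\ge chL$.

*The complexity of this problem.* Let $\alpha_1\ge1/2$ and $\lambda=(\sigma,-p/2)$, so that $\|\lambda\|_1\le L$. Since $\sigma$ is far, $\lambda\cdot m(o_j)\ge0$ for all $j$. Define

$$f(\xi,z)=(\xi+\alpha_1/2)(\sigma\cdot z-p/2),\qquad f(o_j)=0.$$

Then $|f|\le2$, $\ \mathbb E_{P_\sigma}f\ge p/8$, and $f\le g(\alpha,\cdot)\,\lambda\cdot m/\varepsilon$ everywhere. If $\|\mathbb E_Qu_\alpha\|_\infty\le\eta=(hL)^{-2}$, it follows that $\mathbb E_Qf\le L\eta/\varepsilon\le p/16$.

The total variation distance between $P_\sigma$ and $Q$ is therefore at least $p/64$. Pinsker's inequality gives $\kappa_\eta(\alpha)\ge p^2/2048=1/h$ for all $\alpha_1\ge1/2$. Hence $H^\star_\nu(\eta)\le h$. ∎
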